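# The Confidence Limit of Linear Speedup in Heterogeneous Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under light-tailed noise, $M$ arbitrarily heterogeneous agents with $T$ samples each can minimize a strongly convex average loss to accuracy about $\log(1/\delta)/(MT)$ with probability $1-\delta$. We ask for which $\delta$ this linear speedup survives when the noise only has finite variance. The answer is a sharp threshold at $\delta=M^{-(1/2+o(1))T}$. For larger $\delta$, a batched method that can undo its own updates attains the speedup in logarithmically many communication rounds. For smaller $\delta$, no algorithm attains it, and at $\delta=M^{-T}$ the error stops decreasing with $M$. Neither heavy tails nor heterogeneity alone has this effect. We also determine, up to universal constants, the minimax error of one round of gradient estimation for every batch size, number of agents and confidence level. For non-convex objectives, we identify a tight error term that improves only logarithmically with $M$, and show that it disappears when the local losses are smooth.

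## I. Introduction

In federated learning (FL), $M$ agents minimize the average of their local losses using noisy gradients. The benchmark is a *linear speedup*: $M$ agents with $T$ samples each should do as well as one agent with $MT$ samples. Zhu, Heath and Mitra [1] proved such a speedup with high probability. Their method, `Batched FL`, freezes the iterate, averages a batch of gradients at every agent, and takes one step. The local losses can be arbitrary, as long as their average is smooth. The noise, however, must be norm-sub-Gaussian.

For one agent, light tails are largely unnecessary. With $n$ samples of finite variance, a mean can be estimated at the sub-Gaussian rate for all $\delta\ge e^{-cn}$ [2], [3]. Clipping and related devices give logarithmic dependence on $1/\delta$ in optimization [4]–[6]; see [7] for recent lower bounds. Identical agents can pool their data, so they inherit these results with $n=MT$.

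Less is known for heterogeneous agents. The closest work is by Gorbunov et al. [8], who obtain a high-probability linear speedup under heavy tails by clipping around local shifts. They assume that every local loss is smooth, and they communicate at every iteration. Federated heavy-tailed mean estimation has also been studied under privacy and contamination [9]. We know of no work that determines how much *confidence* heterogeneous agents can gain by collaborating. Our contributions are as follows.

- **Exact Rate for One Round.** Theorem 1 gives the minimax error of estimating the global gradient from $H$ samples per agent. With two samples, Chebyshev's inequality cannot be improved. With three, the sub-Gaussian rate holds down to $\delta=1/M$.

- **A Sharp Threshold.** For strongly convex objectives, Theorems 2 and 3 show that the linear speedup ends at $\log(1/\delta)\approx\frac12T\log M$. The upper bound needs no smoothness or similarity of the local losses, and its number of rounds does not depend on $\delta$. The lower bound allows unlimited communication.

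- **The Price of Non-Smooth Local Losses.** For non-convex objectives, Theorems 4 and 5 identify an additional term of order $\log(1/\delta)/(T\log M)$ in the gradient norm. It is unavoidable if only the average loss is $L$-smooth, and avoidable if every local loss is.

## II. Problem Formulation and Motivation

Agent $i\in[M]$ has a differentiable loss $f_i:\mathbb R^d\to\mathbb R$, and the objective is $f=\frac1M\sum_i f_i$. A query to agent $i$ at $x$ returns $g_i(x,\xi)$ for a fresh sample $\xi$. Each agent answers at most $T$ queries. Queries may be adaptive and randomized.

**Assumption 1 (Smoothness).** The function $f$ is $L$-smooth, and $f(x^{(0)})-\inf f\le\Delta$.

**Assumption 2 (Strong Convexity).** The function $f$ is $\mu$-strongly convex, with minimizer $x^*$. We write $\kappa=L/\mu$.

**Assumption 3 (Finite Variance).** For all $i$ and $x$, we have $\mathbb E\,g_i(x,\xi)=\nabla f_i(x)$ and $\mathbb E\|g_i(x,\xi)-\nabla f_i(x)\|^2\le\sigma^2$.

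**Assumption 4 (Independence).** Samples are i.i.d. at each agent and independent across agents.

This is the model of [1] with the tail assumption weakened. Algorithms know $L,\mu,\Delta,\sigma$ and $\delta$. Throughout,
$$\delta\in(0,1/8],\qquad \ell:=\log(1/\delta).$$
The letters $c,C$ denote positive universal constants, and $C_\theta$ depends only on $\theta$.

**Problem 1.** Find $\mathcal E(M,T,\delta)$, the infimum of all $e$ for which some algorithm guarantees $f(\hat x)-f(x^*)\le e$ with probability at least $1-\delta$ on every instance satisfying Assumptions 1–4.

### A. Challenges in the Analysis

- **Where Should Outliers Be Removed?** The server cannot remove them, because an unusual report may be that agent's true gradient. An agent can remove its own, but this creates a bias that averaging over agents does not reduce. Agents must therefore clip much more gently than they would if working alone.

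- **Why Is a Union Bound Not Enough?** With $K$ rounds of $H=T/K$ samples, a single round is accurate only down to $\delta\approx M^{-H/2}$. To reach $M^{-T/2}$, the method must survive rounds in which its gradient is completely wrong.

## III. The Backtracking Batched FL Algorithm

**Clipped rounds.** The server broadcasts $x$. Agent $i$ draws gradients $Y_{i,1},Y_{i,2},\dots$ at $x$, with mean $m_i=\nabla f_i(x)$, and chooses a center $c_i$. Let $\Pi_c$ be the projection onto the ball of radius $\tau$ around $c$. The server estimates $\bar m=\nabla f(x)$ by
$$\hat g=\frac1M\sum_{i=1}^M\Big(\frac1H\sum_{j=1}^H\Pi_{c_i}(Y_{i,j})\Big).\tag{1}$$
Each agent transmits one vector. Clipping around a center goes back at least to [4], [8]. We use two rules for choosing it.

**Medoid center** [10], [11]. The *medoid* of a finite list is a member with the smallest ball around it that contains more than half of the list. Suppose more than half of the list lies within $\rho$ of some point $m$. Then the medoid's ball has radius at most $2\rho$ and contains one of those points, so
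$$\|\text{medoid}-m\|\le3\rho.\tag{2}$$
The first rule takes $c_i$ to be the medoid of $Y_{i,1},\dots,Y_{i,H}$.

**Sequential center.** The second rule lets the batch grow, as in Wald's sequential test [12]. The agent samples until one of its samples $c_i$ satisfies
$$\#\{j:\|Y_{i,j}-c_i\|\le\tau/3\}-\#\{j:\|Y_{i,j}-c_i\|>\tau/3\}\ge H.\tag{3}$$
This takes at least $H$ samples. Only the first $H$ enter the sum in (1).

**Core Idea.** An accurate gradient step contracts the gradient norm by $q:=1-1/\kappa$, up to noise. If two consecutive estimates violate this, one of them is wrong, and we discard both. This combines the cancellation in the Boyer–Moore majority vote [13] with the backtracking used in noisy search [14].

---

**Algorithm 1:** `Backtracking Batched FL`

**Input:** $x^{(0)}$, batch size $H$, radius $\tau$, tolerance $s$, burn-in $J$.

1. Start with an empty stack of point–gradient pairs.
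2. If the stack is empty, set $x=x^{(0)}$ and $b=\sqrt{2L\Delta}+s$. Otherwise, with $(x',g')$ on top, set $x=x'-g'/L$ and $b=q\|g'\|+2s$.
3. Compute $\hat g$ at $x$ by (1), with sequential centers. If some agent lacks the samples to finish, go to Step 5.
4. If $\|\hat g\|\le b$, push $(x,\hat g)$. Otherwise *reject*: discard $\hat g$ and pop the top entry, if there is one. Go to Step 2.
5. Output the medoid of the points in the stack above position $J$, or $x^{(0)}$ if there are none.

---

## IV. Main Results and Analysis

Call a sample an *outlier* if $\|Y_{i,j}-m_i\|>\tau/6$. Call agent $i$ *lost* if $\|c_i-m_i\|>\tau/2$. The following lemma separates the effect of lost agents from all other noise.

**Lemma 1 (Key Decomposition).** There is a random variable $X$, depending only on the first $H$ samples of each agent, such that for any choice of centers
$$\|\hat g-\bar m\|\le X+\frac1M\sum_{i\text{ lost}}\|c_i-m_i\|.\tag{4}$$
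These samples contain at most $2MHX/\tau$ outliers, and for all $u>0$,
$$\mathbb P\Big(X>\frac{37\sigma^2}{\tau}+\frac{3\tau u}{MH}\Big)\le3e^{-u}.\tag{5}$$

All proofs appear after the statements. We begin with a single round.

**Theorem 1 (One Round).** Suppose each agent holds $H\ge1$ samples at a point $x$, and Assumptions 3 and 4 hold. Let $h=\lceil H/2\rceil$ and
$$R(M,H,\delta):=\sqrt{\frac{\ell}{MH}}+\mathbf 1\{\ell\ge H\}\,\frac{(M/\delta)^{1/(2h)}}{M}.$$
With medoid centers and $\tau=\sigma\sqrt{MH/\log(5/\delta)}$, the estimate (1) has error at most $C\sigma R$ with probability at least $1-\delta$. Conversely, every estimator has error at least $c\sigma R$ with probability greater than $\delta$ on some instance with $d=1$.

The second term of $R$ is at most a constant times the first whenever $\delta\ge\min\{e^{-H},M^{1-h}\}$. At moderate confidence, this already removes the tail assumption from [1, Theorem 3].

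**Corollary 1 (Moderate Confidence).** Suppose Assumptions 1–4 hold. Let $K=\lceil\kappa\log(2MT)\rceil\le T$ and $H=\lfloor T/K\rfloor$, and suppose $\delta\ge K\min\{e^{-H},M^{1-h}\}$. Take $K$ steps $x\leftarrow x-\hat g/L$, using the estimator of Theorem 1 at level $\delta/K$. Then, with probability at least $1-\delta$,
$$f(x^{(K)})-f(x^*)\le\frac{\Delta}{MT}+\frac{C\sigma^2K\log(K/\delta)}{\mu MT}.$$

Backtracking extends the admissible range of $\log(1/\delta)$ by a factor of about $K$.

**Theorem 2 (Strongly Convex Objective, Upper Bound).** Suppose Assumptions 1–4 hold. Fix $\theta\in(0,1]$, let $J=\lceil\kappa\log(5\kappa MT)\rceil$, and suppose $T\ge64J\log(eM)/\theta$. With the parameters in (8), Algorithm 1 uses at most $65J/\theta$ rounds. With probability at least $1-\delta$,
$$f(\hat x)-f(x^*)\le\frac{\Delta}{(MT)^2}+C_\theta\,\frac{\kappa^3\sigma^2}{\mu}\cdot\frac{J+\ell}{MT}\Big(1+\frac{\delta^{-(2+\theta)/T}}{M}\Big).$$

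**Theorem 3 (Strongly Convex Objective, Lower Bound).** For all $M,T\ge1$,
$$\mathcal E(M,T,\delta)\ge c\min\Big\{\Delta,\ \frac{\sigma^2}{\mu}\Big(\frac{\ell}{MT}+\mathbf 1\{\ell\ge T\}\frac{\delta^{-1/\lceil T/2\rceil}}{M^2}\Big)\Big\}.$$
This holds even if all local losses are one-dimensional quadratics with the same curvature.

**Corollary 2 (The Threshold).** Fix $L,\mu,\sigma,\Delta$ and $\gamma>0$. Let $M\to\infty$ with $T\ge(\log M)^3$ and $\delta=M^{-\gamma T}$. Then
$$\mathcal E(M,T,\delta)=\begin{cases}\Theta\big(\ell/(MT)\big),&\gamma<1/2,\\[2pt] M^{2\gamma-2+o(1)},&1/2\le\gamma<1,\\[2pt] \Theta(1),&\gamma\ge1.\end{cases}$$

We make three comments on these results.

- *Both Ingredients Are Needed.* For identical agents, Theorem 2 applied to one agent holding all $MT$ samples gives $O(\ell/(MT))$ for every $\gamma$. For heterogeneous agents with light tails, [1, Theorem 3] gives the same rate up to logarithmic factors.

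- *Confidence Enters Additively.* Theorem 2 has the sum $J+\ell$ where [1] has the product $\kappa\log(MT)\log(dT/\delta)$. It does not depend on $d$.

- *What Is Not Tight.* The factor $\kappa^3$ in Theorem 2 is not matched by Theorem 3. Corollary 1 has the same dependence on $\kappa$ as [1], in a smaller range of $\delta$.

### A. Proofs for One Round

We use Bernstein's inequality in Hilbert space [15]. If $W_j$ are independent and centered, with $\|W_j\|\le b$ and $\sum_j\mathbb E\|W_j\|^2\le v$, then $\|\sum_jW_j\|\le\sqrt{2vu}+2bu/3$ with probability at least $1-2e^{-u}$.

**Proof of Lemma 1.** Let $n=MH$ and $V_{i,j}=\Pi_{m_i}(Y_{i,j})-m_i$. Let $N$ be the number of outliers among these $n$ samples. Define
$$X=\Big\|\frac1n\sum_{i,j}V_{i,j}\Big\|+\frac{\tau N}{2n}.$$
The bound on $N$ is immediate.

We have $\Pi_c(y)=y-(I-\Pi_0)(y-c)$, and $I-\Pi_0$ is non-expansive. Hence $\|\Pi_{c_i}(y)-\Pi_{m_i}(y)\|\le\|c_i-m_i\|$. If agent $i$ is not lost, this difference is at most $\tau/2$ for outliers. It is zero for that agent's other samples, which lie in both balls. This proves (4).

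Next, $\|V_{i,j}\|\le\tau$, $\mathbb E\|V_{i,j}\|^2\le\sigma^2$, and
$$\|\mathbb EV_{i,j}\|\le\mathbb E(\|Y_{i,j}-m_i\|-\tau)_+\le\sigma^2/(4\tau).$$
By Bernstein's inequality, with probability at least $1-2e^{-u}$ the first term of $X$ is at most
$$\frac{\sigma^2}{4\tau}+\sigma\sqrt{\frac{2u}{n}}+\frac{4\tau u}{3n}\le\frac{3\sigma^2}{4\tau}+\frac{7\tau u}{3n}.$$
Chebyshev's inequality gives $\mathbb EN\le36n\sigma^2/\tau^2$. Since $\mathbb Ee^N\le e^{2\mathbb EN}$, we have $N\le72n\sigma^2/\tau^2+u$ with probability at least $1-e^{-u}$. Together these give (5). ∎

The lower bounds rest on two families of instances.

**Lemma 2 (Hard Instances).** Let $d=1$, give each agent $H$ samples, and let $\hat g$ be any estimator of $\bar m$.

(i) If $0<a\le\sigma\sqrt{\ell/(8MH)}$, then $\mathbb P(|\hat g-\bar m|\ge a)>\delta$ on some instance with $|\bar m|=a$.

(ii) Let $n\in[M]$ and $Q=(n/\delta)^{1/(2h)}$. If $Q\ge6$ and $0<D\le\sigma Q/4$, then $\mathbb P(|\hat g-\bar m|\ge D/(2M))>\delta$ on some instance with $|\bar m|\le nD/M$.

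*Proof.* (i) Let all samples be $N(a,\sigma^2)$, or let all be $N(-a,\sigma^2)$. The Kullback–Leibler divergence between the two laws is at most $\ell/4$. By the Bretagnolle–Huber inequality [16], any test errs with probability at least $\frac14e^{-\mathrm{KL}}$ under one of them. This is at least $\frac14\delta^{1/4}>\delta$.

(ii) We may give each agent $2h\ge H$ samples. Let $p=2(8\delta/n)^{1/h}$, so that $p\le16/Q^2<1/2$. Draw $m_1,\dots,m_n$ independently and uniformly from $\{0,D\}$, and set the other means to zero. Let the noise be $+D$ or $-D$ with probability $p/2$ each, and zero otherwise. Its variance is $pD^2\le\sigma^2$.

Say that agent $i\le n$ is *tied* if $h$ of its samples equal $0$ and $h$ equal $D$. This has probability
$$\binom{2h}{h}(p/2)^h(1-p)^h\ge(p/2)^h=8\delta/n.$$
So some agent is tied with probability at least $1-e^{-8\delta}\ge4\delta$. Given all the data and all the other means, a tied agent's mean is still uniform on $\{0,D\}$. The error is then at least $D/(2M)$ with conditional probability at least $1/2$. The average failure probability is therefore at least $2\delta$, and some instance fails at least this often. ∎

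**Proof of Theorem 1.** For the lower bound, use Lemma 2(i) and Lemma 2(ii) with $n=M$. If $Q<6$, the second term of $R$ is at most six times the first, so part (i) suffices.

For the upper bound, let $\rho_i$ be the smallest radius around $m_i$ that contains more than half of agent $i$'s samples. If $\rho_i>r$, then at least $h$ samples are farther than $r$ from $m_i$. Hence
$$\mathbb P(\rho_i>r)\le2^H(\sigma/r)^{2h}\le(2\sigma/r)^{2h}.\tag{6}$$
Let $u=\log(5/\delta)\le2\ell$ and $r_k=2\sigma(Me^{u/k})^{1/(2h)}$. By (6) and independence, the $k$-th largest $\rho_i$ exceeds $r_k$ with probability at most $e^{-u}/k!$. Combining this with (5), with probability at least $1-5e^{-u}=1-\delta$ no such excess occurs and $X\le40\sigma\sqrt{u/(MH)}$. We work on this event.

By (2), a lost agent has $\rho_i>\tau/6$, and so has at least $H/2$ outliers. By Lemma 1, at most $4MX/\tau\le160u/H$ agents are lost. If $u<H/160$, none are lost and (4) finishes the proof.

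Otherwise, use $r_2=r_1e^{-u/(4h)}$ and $u/H\le4e^{u/(4h)}$ to get
$$\sum_{i\text{ lost}}\|c_i-m_i\|\le3\Big(r_1+\frac{160u}{H}r_2\Big)\le C\sigma(M/\delta)^{1/(2h)}.$$
If $\ell\ge H$, the claim follows from (4). If $\ell<H$, the right side is at most $C\sigma\sqrt M$. Its contribution to (4) is then at most $C\sigma\sqrt{\ell/(MH)}$, because $\ell\ge H/320$. ∎

**Proof of Corollary 1.** By a union bound, with probability at least $1-\delta$ every round has error at most $s=C\sigma\sqrt{K\log(K/\delta)/(MT)}$. Smoothness gives
$$f(x-\hat g/L)\le f(x)+\frac{s^2-\|\nabla f(x)\|^2}{2L}.$$
Apply $\|\nabla f(x)\|^2\ge2\mu(f(x)-f(x^*))$ and iterate. The final gap is at most $q^K\Delta+s^2/(2\mu)$. ∎

### B. Proofs for the Threshold

Call a round *faulty* if $\|\hat g-\nabla f(x)\|>s$. The next lemma is deterministic, and faulty estimates may be arbitrary.

**Lemma 3 (Almost Half of the Rounds May Be Faulty).** Suppose Algorithm 1 completes $K'$ rounds, of which $F$ are faulty. If $K'-2F>J$, then
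$$f(\hat x)-f(x^*)\le18\kappa^2q^{2J}\Delta+81\kappa^3s^2/\mu.\tag{7}$$

*Proof.* The function $\frac L2\|\cdot\|^2-f$ is convex and $(L-\mu)$-smooth. For $x=x'-g'/L$, this gives
$$\|\nabla f(x)-\nabla f(x')+g'\|\le q\|g'\|.$$
If neither $g'$ nor $\hat g$ is faulty, then $\|\hat g\|\le q\|g'\|+2s$, and $\hat g$ is accepted. Since $\|\nabla f(x^{(0)})\|\le\sqrt{2L\Delta}$, a non-faulty estimate is also accepted when the stack is empty. So each rejection discards at most two estimates, at least one of them faulty.

Suppose there are $P$ rejections. The final stack has at least $K'-2P$ entries, of which at most $F-P$ are faulty. Above position $J$ there are at least $K'-2P-J>2(F-P)$ entries. More than half of them are therefore not faulty.

Each entry passed its test against the entry below it. By induction, the $k$-th entry $(x_k,g_k)$ satisfies $\|g_k\|\le q^{k-1}\sqrt{2L\Delta}+2\kappa s$. If $k>J$ and the entry is not faulty, strong convexity gives
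$$\|x_k-x^*\|\le\frac{q^J\sqrt{2L\Delta}+3\kappa s}{\mu}.$$
By (2), $\hat x$ is within three times this distance of $x^*$. Smoothness then gives (7). ∎

The sequential rule ensures that both delaying an agent and misleading it require many outliers.

**Lemma 4 (Sequential Centers).** Let $z=\tau/(24\sigma)\ge1$. Let $t$ be the number of samples an agent draws in a round, and let $B$ indicate that it is lost. Then
$$\mathbb E\,z^{t-H}\le2^{H+1},\qquad\mathbb E\big[z^{t+H}B\big]\le1.$$

*Proof.* Each sample is an outlier independently, with probability at most $p=36\sigma^2/\tau^2=(4z)^{-2}$. Any two non-outliers are within $\tau/3$ of each other. So (3) holds once non-outliers outnumber outliers by $H$. It follows that $t$ is almost surely finite, and that the first $t$ samples contain at least $(t-H)/2$ outliers.

If the agent is lost, every sample within $\tau/3$ of $c_i$ is an outlier. By (3), there are then at least $(t+H)/2$ outliers. For $n\ge H$, we obtain
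$$\mathbb P(t=n)\le2^np^{(n-H)/2},\qquad\mathbb P(t=n,\,B=1)\le2^np^{(n+H)/2}.$$
Multiply by $z^{n-H}$ and $z^{n+H}$ respectively, use $z\sqrt p=1/4$, and sum over $n\ge H$. ∎

**Proof of Theorem 2.** With $C_0$ a large universal constant, set
$$\begin{gathered}H=\Big\lfloor\frac{\theta T}{32J}\Big\rfloor,\qquad K=\Big\lfloor\frac TH\Big\rfloor+1,\qquad u=2+\frac{K+2\ell}{J},\qquad v=\frac uH,\\ \tau=\sigma\sqrt{M/v}+C_0\,\sigma\,\delta^{-(1+\theta/4)/T},\qquad s=\frac{37\sigma^2}{\tau}+\frac{3\tau v}{M}.\end{gathered}\tag{8}$$
The hypothesis on $T$ gives $H\ge\theta T/(64J)\ge\log(eM)$ and $K\le65J/\theta$.

For the analysis, run the algorithm for $K$ rounds without a sample budget. Let $t_{k,i}$ be the number of samples agent $i$ uses in round $k$. Let $B_k$ indicate that some agent is lost in that round. The real run completes the first $K'<K$ of these rounds, and some agent $i$ has $\sum_{k\le K'+1}t_{k,i}>T$. Write $F_B=\sum_{k\le K'}B_k$.

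*Step 1: Delays and lost agents.* Define $D_{k,i}=t_{k,i}-H+2HB_k\ge0$. If $K'-2F_B\le3J$, then the agent above satisfies
$$\sum_{k\le K}D_{k,i}>T-H(K'-2F_B+1)\ge T-4JH\ge(1-\theta/8)T.\tag{9}$$
Now fix any agent $i$, and let $B_{k,j}$ indicate that agent $j$ is lost in round $k$. Then
$$z^{D_{k,i}}\le z^{t_{k,i}-H}\Big(1+\sum_jz^{2H}B_{k,j}\Big).$$
Condition on the earlier rounds. By Lemma 4, the term with $j=i$ has mean at most $1$. Each term with $j\ne i$ has mean at most $2^{H+1}$, by independence and $2H\le t_{k,j}+H$. The conditional mean of $z^{D_{k,i}}$ is thus at most $M2^{H+2}\le22^H$.

Use Markov's inequality and a union bound over $i$. Since $HK\le2T$ and $M\le e^T$, the probability that (9) holds for some agent is at most
$$(484e)^T\,z^{-(1-\theta/8)T}.$$
As $(1+\theta/4)(1-\theta/8)\ge1$, this is at most $\delta/2$ when $C_0$ is large enough.

*Step 2: The remaining noise.* By (5), each round has $X>s$ with conditional probability at most $e^{-(K+2\ell)/J}$. The probability of $J$ or more such rounds is at most $2^Ke^{-K-2\ell}\le\delta/2$.

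*Step 3: Conclusion.* Outside these two events, (4) gives $F\le F_B+J$, and hence $K'-2F>J$. Lemma 3 applies, and its first term is at most $\Delta/(MT)^2$. From (8),
$$s^2\le C\sigma^2\,\frac vM\Big(1+\frac{v\,\delta^{-(2+\theta/2)/T}}{M}\Big).$$
Bound the first occurrence of $v$ by $C_\theta(J+\ell)/T$. Bound the second by $C_\theta(1+\ell/T)\le C_\theta\,\delta^{-\theta/(2T)}$. Substituting in (7) completes the proof. ∎

**Proof of Theorem 3.** Take $f_i(x)=\frac\mu2x^2-m_ix$ and $x^{(0)}=0$. Let a query return $\mu x-Y$, where $Y$ has mean $m_i$. The initial gap is $\bar m^2/(2\mu)$, and
$$f(\hat x)-f(x^*)=\frac{(\mu\hat x-\bar m)^2}{2\mu}.$$
Thus $\mu\hat x$ estimates $\bar m$ from $T$ samples per agent. Apply Lemma 2 with $H=T$ and $n=1$. Choose $a$ and $D$ as large as the lemma allows, subject to $a\le\sqrt{2\mu\Delta}$ and $D\le M\sqrt{2\mu\Delta}$. As before, part (i) alone suffices if $Q<6$. ∎

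**Proof of Corollary 2.** For each fixed $\theta$ and all large $M$, the hypothesis of Theorem 2 holds and $J\le\ell$. The theorem gives
$$\mathcal E=O\Big(\frac{\log M}{M}\big(1+M^{(2+\theta)\gamma-1}\big)\Big).$$
Returning $x^{(0)}$ gives $\mathcal E\le\Delta$. Since $M^{1/T}\to1$, Theorem 3 gives
$$\mathcal E=\Omega\Big(\min\Big\{1,\frac{\log M}{M}+M^{2\gamma-2}\Big\}\Big).$$
Take $\theta$ small. ∎

## V. Extension to Non-Convex Objectives

### A. Problem Formulation and Algorithm

We now drop Assumption 2. An algorithm outputs a finite list of points, and its error $\mathcal G$ is the average of $\|\nabla f\|$ over the list. This criterion is common for normalized methods [17]. It is weaker than the mean-square criterion of [1], so our lower bound applies to that criterion too.

The gradient norm no longer contracts, so the test in Algorithm 1 is unavailable. We instead limit the effect of a wrong estimate by normalizing the step:
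$$x^{(k+1)}=x^{(k)}-\eta\,\hat g_k/\|\hat g_k\|,\qquad k=0,\dots,K-1.\tag{10}$$
Here $\hat g_k$ is given by (1) with medoid centers, and no step is taken if $\hat g_k=0$. The output list is $x^{(0)},\dots,x^{(K-1)}$. With $A=\sigma+\sqrt{L\Delta}$, the parameters are
$$\begin{gathered}K=\lceil\sqrt{MT}\rceil,\qquad H=\Big\lfloor\frac T{2K}\Big\rfloor,\qquad\varepsilon=\sqrt{\frac{K+\ell}{MT}},\qquad\tau=\frac{96A}{\varepsilon},\\ \bar F=\frac{8\ell}{H\log(2M)},\qquad\eta=\frac{\sqrt{\Delta/L}}{K\varepsilon+4\bar F}.\end{gathered}$$

### B. Results and Analysis

**Theorem 4 (Non-Convex Objective, Upper Bound).** Suppose Assumptions 1, 3 and 4 hold, $H\ge4\log_2(2K)$, and $\ell\le T/200$. With probability at least $1-\delta$,
$$\mathcal G\le CA\Big(\frac1{(MT)^{1/4}}+\sqrt{\frac{\ell}{MT}}\Big)+\frac{C\sqrt{L\Delta}\;\ell}{T\log(2M)}.\tag{11}$$
If every $f_i$ is $L$-smooth, a variant with fixed centers satisfies (11) without the last term.

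*Proof.* Note that $\varepsilon^2\le2/M$, $K\varepsilon^2\ge1$ and $KH\ge T/4$. In particular,
$$\frac{\bar F}{K}\le\frac{32\ell}{T\log(2M)}\le\frac14.$$

*Step 1: Noise.* Let $X_k$ be the variable of Lemma 1 in round $k$, and put $U_k=\frac{MH}{3\tau}(X_k-37\sigma^2/\tau)_+$. By (5), the conditional mean of $e^{U_k/2}$ is at most $4$. So $\sum_kU_k\le4(K+\ell)$ with probability at least $1-\delta^2$. In that case,
$$\frac1K\sum_kX_k\le\frac{37\sigma^2}{\tau}+48\tau\varepsilon^2\le CA\varepsilon.$$

*Step 2: Lost agents.* By (2) and (6), a round has a lost agent with conditional probability at most $p=M(12\sigma/\tau)^{2h}\le M(2M)^{-h}$. The condition on $H$ gives $(2M)^{h/2}\ge MK$, and so $Kp\le(2M)^{-H/4}$. The number $F$ of such rounds satisfies $\mathbb P(F\ge n)\le(Kp)^n$. Hence $F\le\bar F$ with probability at least $1-\delta^2$.

*Step 3: Descent.* Let $a_k=\|\nabla f(x^{(k)})\|$ and $S=\sum_ka_k$. In a round with no lost agent, (10) changes $f$ by at most $-\eta a_k+2\eta X_k+L\eta^2/2$. In any round, it changes $f$ by at most $\eta a_k+L\eta^2/2$. Summing over rounds gives
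$$S\le\frac\Delta\eta+2\sum_kX_k+\frac{KL\eta}2+2F\max_ka_k.$$
Consecutive $a_k$ differ by at most $L\eta$. If $F\ge1$, average over $4F\le K$ consecutive indices that include a maximizer. This gives $\max_ka_k\le S/(4F)+4FL\eta$. In all cases,
$$\mathcal G=\frac SK\le\frac{2\Delta}{\eta K}+L\eta\Big(1+\frac{16F^2}K\Big)+\frac4K\sum_kX_k\le3\sqrt{L\Delta}\Big(\varepsilon+\frac{4\bar F}K\Big)+CA\varepsilon.$$
This proves (11).

*Step 4: Smooth local losses.* Set $\bar F=0$ in the step size. Each agent spends its $\lceil T/2\rceil$ spare samples at $x^{(0)}$, and keeps their medoid as its center in every round. By (2) and (6), all centers are within $\tau/4$ of $\nabla f_i(x^{(0)})$, except with probability at most $M(8M)^{-T/4}\le\delta^2$. During the run, each $\nabla f_i$ changes by at most $LK\eta\le\tau/4$. So no agent is ever lost, and Steps 1 and 3 apply with $F=0$. ∎

The last term of (11) cannot be removed in general. The proof adapts the periodic construction of Chewi, Bubeck and Salim [18], adding noise that can hide the uphill parts.

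**Theorem 5 (Non-Convex Objective, Lower Bound).** Let $\Lambda=\log(1+M^2L\Delta/\sigma^2)$. For every algorithm, there is an instance with $d=1$ satisfying Assumptions 1, 3 and 4 on which, with probability greater than $\delta$,
$$\mathcal G\ge c\min\Big\{\sqrt{L\Delta},\ \sigma\sqrt{\frac\ell{MT}}+\frac{\sqrt{L\Delta}\;\ell}{T\Lambda}\Big\}.$$

*Proof.* It suffices to treat the two summands separately. For the first, take $f_i(x)=\frac L2x^2-m_ix$ and $x^{(0)}=0$. If $\bar x$ is the mean of the output list, then $\mathcal G\ge|L\bar x-\bar m|$. Apply Lemma 2(i) with $H=T$ and $a$ capped at $\sqrt{2L\Delta}$.

For the second, set
$$N=8+\lceil8T\Lambda/\ell\rceil,\qquad w=2\sqrt{\Delta/L},\qquad a=\frac{\sqrt{L\Delta}}{2N}.$$
Let $b$ have period $Nw$, with $b(x)=L\min\{x,w-x\}$ on $[0,w]$ and $b=0$ on $[w,Nw]$. For $j\in[N]$, define $\phi_j$ by
$$\phi_j'(x)=-a+b(x-jw).$$
The integral of $b$ over one period is $\Delta=aNw$. So $\phi_j$ is periodic and $L$-smooth, and its range has length at most $\Delta$. The sets $I_j=\{x:b(x-jw)>0\}$ are disjoint, and $\phi_j'=-a$ outside $I_j$.

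In instance $j$, let $f_1=M\phi_j$, and let all other agents have zero loss and no noise. Then $f=\phi_j$. With $p=e^{-\Lambda}$, agent 1 returns
$$-Ma+\frac{\zeta}{1-p}\,M\,b(x-jw),\qquad\zeta\sim\text{Bernoulli}(1-p).$$
This is unbiased, and its variance is at most $M^2L\Delta\,p/(1-p)=\sigma^2$.

Consider the reference run in which agent 1 always returns $-Ma$. Draw $j$ uniformly, independently of this run. By Markov's inequality, with probability at least $1/2$ both of the following hold:

- at most $4T/N$ of agent 1's queries lie in $I_j$;
- at most half of the output points lie in $I_j$.

Fix a $j$ for which this event has probability at least $1/2$ over the algorithm's random seed. Given such a seed, the real run on instance $j$ coincides with the reference run with probability at least $p^{4T/N}\ge\sqrt\delta$. When it does, $\mathcal G\ge a/2$. Finally, $\sqrt\delta/2>\delta$ and $a\ge c\sqrt{L\Delta}\min\{1,\ell/(T\Lambda)\}$. ∎

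**Main Takeaways.** For fixed $L,\Delta,\sigma$, we have $\Lambda=\Theta(\log(2M))$. Both confidence terms in (11) are therefore tight up to constants. The term $(MT)^{-1/4}$ is the rate known to be optimal in expectation [19].

As an example, take $T=M^2$ and $\ell=M^{3/2}$. With $L$-smooth local losses, the error is $O(M^{-3/4})$. If only the average is $L$-smooth, the minimax error is $\Theta(M^{-1/2}/\log M)$. Dropping local smoothness costs nothing in the light-tailed bounds of [1], but here it costs a polynomial factor.

## VI. Conclusion

We determined how far linear speedup extends in the confidence level when agents are heterogeneous and the noise only has finite variance. For strongly convex objectives it ends at $\delta=M^{-(1/2+o(1))T}$, and batched updates with backtracking reach this limit in logarithmically many rounds. For non-convex objectives it can end much earlier, unless the local losses are smooth. Two questions remain open: the optimal dependence on $\kappa$ near the threshold, and whether (11) can be attained by a single output point.
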